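\documentclass[11pt,letterpaper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\lvs}{\mathcal{L}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\poly}{\operatorname{poly}}

\title{Sublinear Feature Importance Computations for Tree Models:\\ Few vs.\ Many Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karczmarz, Mukherjee, Sankowski and Wygocki explain a prediction of a tree ensemble in $O(TLD+n)$ time with Shapley values and in $O(TL+n)$ time with Banzhaf values. Here the ensemble has $n$ features and $T$ trees, each with at most $L$ leaves and depth at most $D$. Later algorithms, including those that preprocess the model, still spend at least linear time in the model size $N=TL$ on each prediction. We determine for how many features this can be avoided. For arbitrary depths, thresholds and coverages, we show that:
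\begin{itemize}
\item if $n=O(\log N)$, then after $O(BN^{1+\delta})$ preprocessing all Shapley and Banzhaf values of any prediction can be found to $B$ bits in $O(BN^{1-\gamma})$ time, where $\delta>0$ is arbitrary and $\gamma>0$ is a constant,
\item if $n=O(\log N)$, then polynomial preprocessing gives exact values in $O(N^{\delta})$ time,
\item if $n/\log N$ is unbounded, then under the Strong Exponential Time Hypothesis no polynomial preprocessing gives query time $O(N^{1-\gamma})$.
\end{itemize}
For any number of features and logarithmic depth, we also obtain exact Shapley values in $O(TL+n)$ time per prediction after polynomial preprocessing. All the algorithms are deterministic.
\end{abstract}

\section{Introduction}
A model is trained once and then explained many times. For instance, the global importance of a feature is usually measured by explaining every point of a dataset. If each explanation requires a pass over the model, and the dataset is about as large as the model, this takes quadratic time. We ask whether one can explain a prediction while reading only a small part of a suitably prepared model.

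\paragraph{Feature influence.}
Let $U$ be a set of $n$ features and let $x\in\RR^U$. Let $g(S)$ be the prediction of the model when only the features in $S\subseteq U$ are revealed. The Shapley and Banzhaf values of a feature $i$ are
\begin{equation}\label{eq:values}
\phi_i=\frac1n\sum_{S\subseteq U\setminus\{i\}}\binom{n-1}{|S|}^{-1}\bigl(g(S\cup\{i\})-g(S)\bigr),\qquad
\beta_i=\sum_{S\subseteq U\setminus\{i\}}\frac{g(S\cup\{i\})-g(S)}{2^{n-1}}.
\end{equation}
As in~\cite{KMSW}, we take $g$ to be the path-dependent set function of Lundberg et al.~\cite{Lundberg}, recalled in Section~\ref{s:prelims}.

\paragraph{Computational complexity.}
Consider $T$ trees, each with at most $L$ leaves and depth at most $D$, and put $N=TL$. Lundberg et al.~\cite{Lundberg} compute all $\phi_i$ in $O(ND^2+n)$ time. Karczmarz et al.~\cite{KMSW} lowered this to $O(ND+n)$, and obtained $O(N+n)$ for Banzhaf values. Linear TreeShap~\cite{Yu} has the same bound for Shapley values. Fast TreeSHAP~v2~\cite{Yang} and Woodelf~\cite{Woodelf} preprocess the model in time exponential in $D$, and then spend $O(ND)$ time per prediction. The most recent algorithms~\cite{TreeGrad,Quadra,QTS} use quadrature and traverse the ensemble once for each quadrature node. They are exact with $\lceil\min(D,n)/2\rceil$ nodes, and eight nodes are reported to be enough in practice~\cite{QTS}. Thus all these methods, exact or approximate, take $\Omega(N)$ time per prediction in the worst case.

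\subsection{Few Features}
Our main result gives a polynomial saving whenever the number of features is logarithmic in the model size. The preprocessing is only slightly more expensive than reading the model.

\begin{theorem}\label{t:main}
Fix $c\ge1$ and $0<\delta\le\frac12$. There is $\gamma=\Omega\bigl(\delta^3/(c^2\log^3(c/\delta))\bigr)$ with the following property. Given an ensemble with $n\le c\log N$ and an integer $1\le B\le N$, one can build in $O(BN^{1+\delta})$ time a data structure that, for any $x$, returns all $\phi_i$ and $\beta_i$ with error at most $2^{-B}$ in $O(BN^{1-\gamma})$ time.
\end{theorem}

In particular, $N$ predictions can be explained with inverse-polynomial error in $O(N^{2-\gamma}\log N)$ total time, preprocessing included. The bound of~\cite{KMSW} for this task is $O(N^2D)$.

Theorem~\ref{t:main} counts operations on $O(\log N)$-bit words, with leaf values scaled to $[-1,1]$. The only error comes from rounding the model at the start, and all later arithmetic is exact. Some rounding is unavoidable, since the exact answer may be too long to write down in sublinear time.\footnote{Take $n=1$ and $T$ trees of depth one. In the $j$-th tree, let the root coverage be the $j$-th prime $p_j$, let $x$ reach a leaf of value $1$ and coverage $1$, and let the other leaf have value $0$. Then $\phi_1=1-\frac1T\sum_j1/p_j$, whose denominator has $\Omega(N)$ bits.} If arithmetic on reals has unit cost, as in~\cite{KMSW}, a simpler structure gives exact answers.

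\begin{theorem}\label{t:exact}
All $\phi_i$ and $\beta_i$ can be computed exactly, for any $x$:
\begin{enumerate}
\item[(a)] in $N^{o(1)}$ time after $N^{1+o(1)}$ preprocessing, if $n=o(\log N)$;
\item[(b)] in $O(N^\delta)$ time after $N^{O(1)}$ preprocessing, if $n\le c\log N$, for any fixed $c,\delta>0$.
\end{enumerate}
\end{theorem}

\subsection{Many Features}
With no restriction on $n$, we can still remove the factor $D$ that separates Shapley from Banzhaf values in~\cite{KMSW}. The preprocessing is exponential in $D$, as in~\cite{Woodelf,Yang}, and so is polynomial when $D=O(\log N)$.

\begin{theorem}\label{t:linear}
Fix $0<\delta\le1$. After $N\,2^{(1+\delta)D}\poly(D)$ preprocessing, all $\phi_i$ can be computed exactly, for any $x$, in $O(N+n)$ time.
\end{theorem}

The limits of these results follow from the Orthogonal Vectors hypothesis, which is implied by the Strong Exponential Time Hypothesis~\cite{IPZ,Williams}.

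\begin{hypothesis}\label{h:ov}
For every $\varepsilon>0$ there is $c_0$ such that no $O(m^{2-\varepsilon})$-time algorithm decides, given two sets of $m$ vectors in $\{0,1\}^{\lceil c_0\log m\rceil}$, whether a vector of the first set is orthogonal to a vector of the second.
\end{hypothesis}

\begin{theorem}\label{t:lower}
Assume Hypothesis~\ref{h:ov}. For all $a\ge1$ and $\gamma>0$ there is a constant $c$ such that no data structure with preprocessing time $O(N^a)$ and query time $O(N^{1-\gamma}+n)$ returns all $\phi_i$ with error at most $N^{-2}$. This holds (a) for ensembles with $n\le c\log N$, and also (b) for ensembles with $D\le c$.
\end{theorem}

So the logarithmic bound on $n$ in Theorems~\ref{t:main} and~\ref{t:exact}(b) is conditionally the best possible, and $\gamma$ must tend to zero as $c$ grows. The exponent of $N$ in the query time of Theorem~\ref{t:linear} is conditionally optimal as well.

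\section{Preliminaries}\label{s:prelims}
Logarithms are binary, $\Ot$ hides factors polynomial in $\log N$, and $[\cdot]$ is the indicator of a condition. For a vector $s$ indexed by $U$ and for $J\subseteq U$, we write $s_J$ for the restriction of $s$ to $J$.

\paragraph{Trees.}
An internal node $v$ has a feature $d_v$ and a threshold $t_v$. It sends $x$ to its left child if $x_{d_v}<t_v$, and to its right child otherwise. Each node has a coverage $r_v>0$, which for an internal node is the sum of the coverages of its children. A leaf $l$ has a value $f(l)$. The prediction $f(x)$ is the average value of the $T$ leaves reached by $x$. Let $\lvs$ be the set of leaves of all trees, so that $|\lvs|\le N$. We may assume $1\le D<L$.

Fix a node $v$ and a feature $j$. On the path from the root to $v$, consider the edges that leave a node testing $j$. Let $I_{v,j}$ be the set of values of $x_j$ that agree with all these edges. It has the form $\{\xi\in\RR:\theta\le\xi<\theta'\}$, where the \emph{endpoints} $\theta,\theta'$ may be infinite. Let $c_v(j)\in(0,1]$ be the product, over the same edges, of the coverage of the child divided by that of the parent. If there is no such edge, then $I_{v,j}=\RR$ and $c_v(j)=1$. The \emph{pattern} of a leaf $l$ at $x$ is
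\[
s_l(x)=\bigl([x_j\in I_{l,j}]\bigr)_{j\in U}\in\{0,1\}^U .
\]

\paragraph{The set function.}
The path-dependent rule follows $x$ at nodes whose feature is in $S$. At all other nodes it averages the two children in proportion to their coverages. Multiplying the weights along each path gives
\begin{equation}\label{eq:g}
g(S)=\frac1T\sum_{l\in\lvs}f(l)\prod_{j\in S}s_l(x)_j\prod_{j\notin S}c_l(j).
\end{equation}

\paragraph{Model of computation.}
Theorems~\ref{t:exact} and~\ref{t:linear} count arithmetic operations and comparisons on reals. Theorems~\ref{t:main} and~\ref{t:lower} use a RAM with $O(\log N)$-bit words. There, coverages are integers that fit in a word, and leaf values are binary fractions in $[-1,1]$. Thresholds and coordinates of $x$ are only compared, at unit cost.

\section{Improved Algorithm: Outline}
The contribution of a leaf $l$ to the explanation depends on $x$ only through $s_l(x)$. So we have to evaluate sums of the form $\sum_l\pi_l(s_l(x))$. Range searching does this cheaply if all $\pi_l$ depend on the same $\varepsilon\log N$ coordinates, for a small $\varepsilon$. It also works if all $\pi_l$ are polynomials of degree $\varepsilon\log N$ in $O(\log N)$ variables, since there are then few monomials. Our functions, however, are products of $n$ factors with unrelated coefficients, and they have degree $n$.

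We lower the degree in three steps. First, Chinese remaindering, applied twice, moves the problem to prime fields of size at most $\log^{5/2}N$. In such a field every element is a product of three letters from an alphabet of size $o(\log N)$. A product of $n$ factors is therefore determined by a short histogram of letters. Second, we estimate the histogram from a small fraction of the features. Third, we interpolate the product on an $\ell_1$-ball around the estimate. The result is a polynomial of low degree that is \emph{equal} to the product whenever the estimate is good.

The estimate is bad for a polynomially small fraction of the leaves, and we must find those leaves without looking at the others. To do so, we choose the sample as one part of a partition of the features. The true histogram is the average of the estimates given by the parts. Hence a bad estimate disagrees with the estimate of some other part. Such a disagreement involves few features, so range searching can report it.

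Several ingredients come from earlier work. Alman and Williams~\cite{AW15} combined sampling with interpolation to construct probabilistic polynomials for symmetric functions. They also used interpolation to write the Walsh--Hadamard matrix as a low-rank matrix plus a sparse one~\cite{AW17}. Shrinking a modulus by repeated Chinese remaindering is taken from Kedlaya and Umans~\cite{KU}. Our part is to bring products that have no symmetry into this setting, and to find and correct every error deterministically.

\section{Hardness for Many Features}
The lower bound is a routine reduction. It rests on the efficiency axiom, $\sum_i\phi_i=f(x)-g(\emptyset)$, which makes explaining at least as hard as predicting.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
We may assume $\gamma\le\frac12$. Take $c_0$ from Hypothesis~\ref{h:ov} for $\varepsilon=\gamma/(3a)$. Let $X,Y$ be an instance in dimension $d=\lceil c_0\log m\rceil$, and put $T=\lceil m^{1/(2a)}\rceil$. Let $\ell=1$ for part (a) and $\ell=\lfloor\frac12\log T\rfloor$ for part (b). Split the coordinates into $D=\lceil d/\ell\rceil$ blocks of length $\ell$, padding with zeros.

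There is one feature for each pair consisting of a block and a string in $\{0,1\}^\ell$, so $n=D2^\ell$. For $y\in Y$, let $x^y$ be $0$ at such a feature if that block of $y$ is orthogonal to that string, and $1$ otherwise. A vector of $X$ selects $D$ features, one per block. We represent it by a tree that tests these features one after another, and returns $1$ if all are zero and $0$ otherwise. This tree has $D+1$ leaves, and we give each of them coverage $1$.

Divide $X$ into $\lceil m/T\rceil$ groups of $T$ vectors, repeating vectors if needed. Each group gives an ensemble with $N=T(D+1)$, for which $Tf(x^y)$ is the number of vectors of the group orthogonal to $y$. In part (a) we have $n=2d=O(\log N)$, and in part (b) we have $D=O(1)$. The constants depend only on $a$ and $c_0$.

Suppose the data structure exists. Build it for each group and compute $g(\emptyset)$, which does not depend on $x$. Since $nN^{-2}<1/(2T)$, the sum of the returned values determines the integer $Tf(x^y)$. We have $N=\Ot(T)$ and $n=\Ot(\sqrt T)$. So querying every group with every $y$ solves the instance in time
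\[
\Ot\Bigl(\frac mT\bigl(T^a+mT^{1-\gamma}\bigr)\Bigr)=\Ot\bigl(m^{3/2}+m^{2-\gamma/(2a)}\bigr)=O(m^{2-\varepsilon}),
\]
which contradicts the hypothesis.
\end{proof}

\section{The Basic Data Structures for Shapley and Banzhaf Values}
\subsection{Leaf Contributions}
For a leaf $l$, a feature $i$ and $s\in\{0,1\}^U$, define polynomials in $\tau$ by
\begin{equation}\label{eq:G}
G_{l,i}(s,\tau)=\frac{f(l)}T\bigl(s_i-c_l(i)\bigr)\prod_{j\ne i}\bigl(\tau s_j+(1-\tau)c_l(j)\bigr),
\qquad G_i(x,\tau)=\sum_{l\in\lvs}G_{l,i}(s_l(x),\tau).
\end{equation}
The next lemma is Owen's formula~\cite{Owen}, in the form used for trees in~\cite{TreeGrad,Quadra,QTS}.

\begin{lemma}\label{l:leaf}
We have $\phi_i=\int_0^1G_i(x,\tau)\,d\tau$ and $\beta_i=G_i(x,\frac12)$.
\end{lemma}
\begin{proof}
Expanding the product in~\eqref{eq:G} and using~\eqref{eq:g}, we get
\[
G_i(x,\tau)=\sum_{S\subseteq U\setminus\{i\}}\tau^{|S|}(1-\tau)^{n-1-|S|}\bigl(g(S\cup\{i\})-g(S)\bigr).
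\]
The weight of $S$ has integral $\frac1n\binom{n-1}{|S|}^{-1}$ over $[0,1]$, and equals $2^{1-n}$ at $\tau=\frac12$. These are the weights in~\eqref{eq:values}.
\end{proof}

Given its pattern, the contributions of a leaf to all $\phi_i$ and $\beta_i$ can thus be computed in $\poly(n)$ time. A feature $j$ that is not tested above $l$ has $s_l(x)_j=c_l(j)=1$. It receives no contribution from $l$ and can be left out of the product, so $\poly(D)$ time is also enough.

\subsection{Grouping the Leaves}
For $J\subseteq U$, a \emph{$J$-bundle} is a set of pairs $(l,s)\in\lvs\times\{0,1\}^J$. The following lemma is a variant of multidimensional divide-and-conquer~\cite{Bentley}, with the binomial analysis of~\cite{Chan,Monier}.

\begin{lemma}\label{l:range}
Let $J\subseteq U$ and let $\Delta\ge2$ be an integer. Put $d=2|J|$, $H=\lfloor\log_\Delta N\rfloor$ and $K=\binom{d+H+2}{d+1}$. In $N\Delta^{d+1}K\poly(n,\log N)$ time one can build a family of $J$-bundles of total size at most $N\Delta^dK$ with the following property. For any $x$, one can find in $O(\Delta K)$ time at most $K$ bundles of the family that partition $\{(l,s_l(x)_J):l\in\lvs\}$.
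\end{lemma}
\begin{proof}
The vector $s_l(x)_J$ is determined by $d$ comparisons $[\xi_e\ge\theta_{l,e}]$, for $e=1,\ldots,d$. Here $\theta_{l,e}$ runs over both endpoints of the intervals $I_{l,j}$ with $j\in J$, and $\xi_e$ is the corresponding coordinate of $x$.

We build a search tree. Each of its nodes holds an index $e$, a nonempty set $V\subseteq\lvs$, and outcomes of the first $e-1$ comparisons for each member of $V$. The root has $e=1$ and $V=\lvs$. A node with $e=d+1$ is terminal and defines a bundle.

At any other node, let $y_q$ be the $\lceil q|V|/\Delta\rceil$-th smallest of the numbers $\theta_{l,e}$ with $l\in V$, for $0<q<\Delta$. Put $y_0=-\infty$ and $y_\Delta=\infty$. For each $q$ with $y_{q-1}<y_q$ we create two children, omitting empty ones.
\begin{itemize}
\item The \emph{staying} child keeps the index $e$. It holds the leaves with $y_{q-1}<\theta_{l,e}<y_q$, of which there are at most $|V|/\Delta$.
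\item The \emph{advancing} child has index $e+1$ and holds all other leaves of $V$. It records the outcome $1$ if $\theta_{l,e}\le y_{q-1}$, and $0$ if $\theta_{l,e}\ge y_q$.
\end{itemize}
A query finds the unique $q$ with $y_{q-1}\le\xi_e<y_q$ and visits both children created for $q$. These children partition $V$, and the recorded outcomes are correct for $x$. So the terminal nodes visited give the required partition.

Describe the path to a node by a word over the letters ``stay'' and ``advance''. Such a word has at most $d$ advances. It has at most $H$ stays, since each stay divides $|V|$ by at least $\Delta$. The number of possible words is $\sum_{i\le d}\sum_{h\le H}\binom{i+h}{i}=K-1$. A query visits at most one node per word, which proves the query bounds.

A member of $V$ belongs to at most one staying child and at most $\Delta$ advancing children. Hence each leaf belongs to at most $\Delta^d$ nodes per word, and all nodes together have size at most $N\Delta^dK$. Processing a node takes $|V|\Delta\poly(n,\log N)$ time.
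\end{proof}

We use the lemma in two ways. Given functions $\pi_l$ on $\{0,1\}^J$, we store with each bundle the sum of $\pi_l(s)$ over its pairs $(l,s)$. Then $\sum_l\pi_l(s_l(x)_J)$ is a sum of at most $K$ stored values. If the $\pi_l$ are predicates, we also store the list of pairs that satisfy them. The leaves with $\pi_l(s_l(x)_J)=1$ can then be counted in $O(\Delta K)$ time, and listed in constant additional time each.

\begin{proof}[Proof of Theorem~\ref{t:exact}]
Take $J=U$, and let $\pi_l(s)$ be the vector of contributions of $l$ under the pattern $s$. Preprocessing takes $\Ot(N\Delta^{2n+1}K)$ time and a query takes $O((\Delta+n)K)$ time. We bound $K$ using $\binom pq\le(\mathrm ep/q)^q$.

For (a), let $\Delta=2$ and write $2n+1=\alpha\log N$, where $\alpha=o(1)$. Then $K\le(\mathrm e(2+1/\alpha))^{\alpha\log N}=N^{o(1)}$, and $\Delta^{2n+1}=N^{o(1)}$.

For (b), note that $H+1\ge\log N/\log\Delta$. Therefore
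\[
K=\binom{2n+H+2}{H+1}\le\bigl(\mathrm e(2c\log\Delta+2)\bigr)^{1+\log N/\log\Delta}.
\]
This is $O(N^{\delta/2})$ for a large enough constant $\Delta$. Moreover, $\Delta^{2n}\le N^{2c\log\Delta}$.
\end{proof}

\subsection{Shallow Trees}
Yang~\cite{Yang} keeps a table for each leaf. We keep one for each group of $\Theta(D)$ nodes, in the style of the Four Russians method~\cite{ADKF}.

\begin{proof}[Proof of Theorem~\ref{t:linear}]
Let $\ell=\lceil\delta D\rceil$. Cut the preorder sequence of the nodes of each tree into consecutive pieces of length $\ell$, the last one possibly shorter. Since $D<L$, there are $O(N/D)$ pieces in total.

Suppose that $v$ lies outside a piece and is an ancestor of one of its nodes. Then $v$ precedes the piece. The subtree of $v$ is an interval of the preorder, so it contains the first node of the piece. Hence a piece and all its ancestors form a set of at most $\ell+D$ nodes.

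The total contribution of the leaves of a piece is determined by the outcomes of the tests at these nodes, and only the features tested there receive a contribution. We tabulate it for all of the at most $2^{\ell+D}$ outcomes, in $\poly(D)$ time each. A query starts from the zero vector in $\RR^U$. For each piece it performs $O(D)$ tests and adds $O(D)$ stored numbers.
\end{proof}

\section{Faster Preprocessing for Tree Ensembles}
We now prove Theorem~\ref{t:main}. A \emph{product sum} over a commutative ring is a function
\[
Z(x)=\sum_{l\in\lvs}\pi_l(s_l(x)),\qquad \pi_l(s)=\prod_{j\in U}u_{l,j}(s_j),
\]
where the \emph{entries} $u_{l,j}(0)$ and $u_{l,j}(1)$ are arbitrary elements of the ring. We first handle the field $\FF_P$, for a prime $P$ with
\begin{equation}\label{eq:P}
\log^2N<P\le\log^{5/2}N.
\end{equation}

Let $M\ge4$ be an integer constant to be chosen later, and put $k=\lceil(c\log N)/M\rceil$. We assume that $N$ is large in terms of $c$ and $M$, since bounded $N$ can be handled directly from~\eqref{eq:G}. In particular $P>2k$. In Sections~\ref{s:hist}--\ref{s:query} we pad the product sum with dummy coordinates whose entries are $1$, so that $n=Mk$. We identify $U$ with $\{1,\ldots,k\}\times\ZZ_M$.

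\subsection{Histograms and Their Estimates}\label{s:hist}
Let $\omega$ generate the multiplicative group of $\FF_P$, and let $q=\lceil P^{1/3}\rceil$. Define the alphabet
\[
\Lambda=\{0\}\cup\{\omega^{e},\ \omega^{eq},\ \omega^{eq^2}:0\le e<q\}\subseteq\FF_P .
\]
By~\eqref{eq:P}, $|\Lambda|=O(\log^{5/6}N)=o(k)$. Every $u\in\FF_P$ is a product of three letters of $\Lambda$. For $u\ne0$, write its discrete logarithm in base $q$. For $u=0$, use $0\cdot1\cdot1$. Fix such a factorization for each $u$, and let $\mu(u)\in\ZZ^\Lambda$ be its vector of multiplicities, so that $\|\mu(u)\|_1=3$. All of this can be found by exhaustive search in $\Ot(1)$ time.

The \emph{histogram} of a leaf $l$ under a pattern $s$ is $h_l(s)=\sum_{j\in U}\mu(u_{l,j}(s_j))$. Each summand depends on one bit, so $h_l$ is an affine function of $s$ with integer coefficients. With the convention $0^0=1$, we have
\begin{equation}\label{eq:hist}
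\pi_l(s)=\prod_{\lambda\in\Lambda}\lambda^{h_l(s)_\lambda}.
\end{equation}

For $\sigma\in\ZZ_M^k$, define a sample and the corresponding estimate by
\[
R_\sigma=\{(1,\sigma_1),\ldots,(k,\sigma_k)\},\qquad h_l^\sigma(s)=M\sum_{j\in R_\sigma}\mu(u_{l,j}(s_j)).
\]
For $a\in\ZZ_M$, let $\sigma+a$ be obtained by adding $a$ to each coordinate of $\sigma$. We say that $(\sigma,a)$ \emph{flags} $(l,s)$ if
\[
\|h_l^{\sigma+a}(s)-h_l^\sigma(s)\|_1>k .
\]
This condition depends only on the at most $2k$ bits of $s$ in $R_\sigma\cup R_{\sigma+a}$.

\begin{lemma}\label{l:flag}
Fix a leaf $l$ and a pattern $s$.
\begin{enumerate}
\item[(a)] If $\sigma$ is such that no $(\sigma,a)$ flags $(l,s)$, then $\|h_l(s)-h_l^\sigma(s)\|_1\le k$.
\item[(b)] For fixed $a$ and uniformly random $\sigma$, the pair $(\sigma,a)$ flags $(l,s)$ with probability at most $2\mathrm e^{-k/(73M^2)}$.
\end{enumerate}
\end{lemma}
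\begin{proof}
We omit $l$ and $s$ from the notation. The sets $R_{\sigma+a}$, $a\in\ZZ_M$, partition $U$. Hence $h=\frac1M\sum_ah^{\sigma+a}$, and (a) follows from the triangle inequality.

For (b), fix $\chi\in\{-1,1\}^\Lambda$. The variable $\langle\chi,h^\sigma\rangle$ has mean $\langle\chi,h\rangle$. It is a sum of $k$ independent terms, one for each coordinate of $\sigma$, and each term lies in $[-3M,3M]$. By Hoeffding's inequality~\cite{Hoeffding},
\[
\Pr\bigl[\langle\chi,h^\sigma-h\rangle>k/2\bigr]\le\exp\Bigl(-\frac{2(k/2)^2}{k(6M)^2}\Bigr)=\mathrm e^{-k/(72M^2)}.
\]
There are $2^{|\Lambda|}=\mathrm e^{o(k)}$ choices of $\chi$. So for large $N$, a union bound gives $\Pr[\|h^\sigma-h\|_1>k/2]\le\mathrm e^{-k/(73M^2)}$. The same holds for $\sigma+a$, which is also uniform. If $(\sigma,a)$ flags $(l,s)$, then one of these two events occurs.
\end{proof}

\subsection{Lowering the Degree}
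\begin{lemma}\label{l:degree}
For each $l$ and $\sigma$ there is a function $\psi_{l,\sigma}:\{0,1\}^U\to\FF_P$ such that:
\begin{enumerate}
\item[(a)] $\psi_{l,\sigma}(s)=\pi_l(s)$ whenever $\|h_l(s)-h_l^\sigma(s)\|_1\le k$;
\item[(b)] $\psi_{l,\sigma}$ is given by a multilinear polynomial of degree at most $3k$;
\item[(c)] $\psi_{l,\sigma}(s)$ can be evaluated in $\Ot(1)$ time for every $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu_0,\nu_1,\ldots,\nu_{2k}$ be the sequence $0,1,-1,2,-2,\ldots,k,-k$. Its terms are distinct modulo $P$, and $m\le2|\nu_m|$ for all $m$. For $\lambda\in\Lambda$ and $y\in\ZZ$, put $F_\lambda(y)=\lambda^y$ if $y\ge0$, and $F_\lambda(y)=0$ otherwise.

Fix an integer center $b$. Newton interpolation over $\FF_P$ at the nodes $b+\nu_0,\ldots,b+\nu_{2k}$ gives coefficients $\alpha_{\lambda,b,m}$ such that the polynomial
\[
E_{\lambda,b}(y,z)=\sum_{m=0}^{2k}z^m\,\alpha_{\lambda,b,m}\prod_{m'<m}(y-b-\nu_{m'})
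\]
satisfies $E_{\lambda,b}(y,1)=F_\lambda(y)$ for all integers $y$ with $|y-b|\le k$. The variable $z$ only keeps track of degrees. If $y=b+\nu_m$, then all terms of index greater than $m$ vanish. Therefore
\begin{equation}\label{eq:zdeg}
\deg_zE_{\lambda,b}(y,z)\le2|y-b|\qquad\text{for all integers $y$ with }|y-b|\le k .
\end{equation}
Write $h=h_l(s)$ and $\hat h=h^\sigma_l(s)$. We define $\psi_{l,\sigma}(s)$ as the sum of the coefficients of $z^0,\ldots,z^{2k}$ in
\begin{equation}\label{eq:prod}
\prod_{\lambda\in\Lambda}E_{\lambda,\hat h_\lambda}(h_\lambda,z).
\end{equation}

Suppose $\|h-\hat h\|_1\le k$. By~\eqref{eq:zdeg}, the product~\eqref{eq:prod} has degree at most $2k$ in $z$, so no coefficient is dropped. Thus $\psi_{l,\sigma}(s)$ is its value at $z=1$, namely $\prod_\lambda F_\lambda(h_\lambda)$. By~\eqref{eq:hist}, this proves (a).

For (b), fix an assignment $s'\in\{0,1\}^{R_\sigma}$. It determines $\hat h$, and hence all centers and Newton coefficients. With these fixed, the coefficient of $z^m$ in~\eqref{eq:prod} is a polynomial of total degree at most $m$ in the numbers $h_\lambda$, which are affine in $s$. So on the patterns extending $s'$, the function $\psi_{l,\sigma}$ agrees with a polynomial $Q_{s'}$ of degree at most $2k$. Consequently
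\[
\psi_{l,\sigma}(s)=\sum_{s'}[s_{R_\sigma}=s']\,Q_{s'}(s).
\]
Each indicator has degree $k$. Replacing $s_j^2$ by $s_j$ makes the polynomial multilinear without raising its degree.

For (c), we compute $h$, $\hat h$ and the Newton coefficients, and multiply $|\Lambda|$ polynomials in $z$ of degree at most $2k$. This takes $\poly(k)$ operations in $\FF_P$.
\end{proof}

By (b) and M\"obius inversion,
\begin{equation}\label{eq:mobius}
\psi_{l,\sigma}(s)=\sum_{|J|\le3k}\psi^J_{l,\sigma}\prod_{j\in J}s_j,
\qquad
\psi^J_{l,\sigma}=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,\psi_{l,\sigma}(\mathbf 1_{J'}),
\end{equation}
where $\mathbf 1_{J'}$ is the indicator vector of $J'$. We need both descriptions of $\psi_{l,\sigma}$. The expansion~\eqref{eq:mobius} lets us sum over all leaves at once. The product~\eqref{eq:prod} lets us correct a single leaf in polylogarithmic time.

\subsection{Answering a Query}\label{s:query}
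\begin{lemma}\label{l:modp}
Let $P$ be a prime satisfying~\eqref{eq:P}. A product sum over $\FF_P$ can be preprocessed in $\Ot(NM^{Ck})$ time so that $Z(x)$ can be computed for any $x$ in $\Ot\bigl(M^{Ck}+N\mathrm e^{-k/(73M^2)}\bigr)$ time. Here $C\ge1$ is an absolute constant.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{l:range} with $\Delta=2$ to each $J\subseteq U$ with $|J|\le3k$. There are at most $(\mathrm eM/3)^{3k}$ such sets. Since $d\le6k$ and $H\le\log N\le Mk$, each of them has $K\le(\mathrm eM)^{6k+1}$. For each of the $M^k$ vectors $\sigma$ we store:
\begin{itemize}
\item for each $J$, the bundle sums of the functions $s\mapsto\psi^J_{l,\sigma}\prod_{j\in J}s_j$;
\item for each $a\in\ZZ_M$ and $J=R_\sigma\cup R_{\sigma+a}$, the counts and lists for the predicate ``$(\sigma,a)$ flags $(l,s)$''.
\end{itemize}
By~\eqref{eq:mobius} and Lemma~\ref{l:degree}(c), one coefficient $\psi^J_{l,\sigma}$ costs $\Ot(2^{3k})$ time. The preprocessing therefore takes $\Ot(NM^{O(k)})$ time, with an absolute constant in the exponent.

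\begin{algorithm}[t]
\caption{Evaluating a product sum over $\FF_P$ at $x$.}\label{alg:query}
\begin{algorithmic}[1]
\STATE For all $\sigma$ and $a$, obtain the number $N_{\sigma,a}$ of leaves $l$ such that $(\sigma,a)$ flags $(l,s_l(x))$.
\STATE Choose $\sigma$ that minimizes $\sum_aN_{\sigma,a}$.
\STATE $Z:=\sum_{|J|\le3k}\sum_{l\in\lvs}\psi^J_{l,\sigma}\prod_{j\in J}s_l(x)_j$, using the stored bundle sums.
\STATE List the leaves flagged by $(\sigma,a)$ for some $a$, and remove duplicates by sorting.
\FOR{each listed leaf $l$}
\STATE $Z:=Z+\pi_l(s_l(x))-\psi_{l,\sigma}(s_l(x))$
\ENDFOR
\STATE \textbf{return} $Z$
\end{algorithmic}
\end{algorithm}

Queries are answered by Algorithm~\ref{alg:query}. By~\eqref{eq:mobius}, line~3 computes $\sum_l\psi_{l,\sigma}(s_l(x))$. If a leaf is not listed, then its term equals $\pi_l(s_l(x))$ by Lemmas~\ref{l:flag}(a) and~\ref{l:degree}(a). Every other term is corrected exactly once. So the algorithm returns $Z(x)$.

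Lines~1--3 take $\Ot(M^{O(k)})$ time. By Lemma~\ref{l:flag}(b), the average of $\sum_aN_{\sigma,a}$ over all $\sigma$ is at most $2MN\mathrm e^{-k/(73M^2)}$, whatever $x$ is. The minimum is no larger. Each listed leaf costs $\Ot(1)$ time by Lemma~\ref{l:degree}(c).
\end{proof}

We now let $M$ be the least integer $M\ge4$ with $Cc(\log M)/M\le\delta/2$. Then $M=O\bigl((c/\delta)\log(c/\delta)\bigr)$ and $M^{Ck}=O(N^{\delta/2})$. Put $\gamma_0=c/(73M^3)$, which is less than $\frac12$ because $M\ge c$. Since $k\ge(c\log N)/M$, we have $\mathrm e^{-k/(73M^2)}\le N^{-\gamma_0}$. The bounds of Lemma~\ref{l:modp} become $\Ot(N^{1+\delta/2})$ and $\Ot(N^{1-\gamma_0})$.

\subsection{From Residues to Shapley Values}
We use the following standard facts~\cite[Chapters 8--10]{GG}. Integers can be multiplied and divided in time nearly linear in their length. Given distinct primes, an integer can be reduced modulo all of them, or recovered modulo their product from its residues, in time nearly linear in the total length of the numbers involved.

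\begin{lemma}\label{l:int}
Let $n\le c\log N$ and $W=O(N)$. A product sum over $\ZZ$ with $W$-bit entries can be preprocessed in $\Ot(WN^{1+\delta/2})$ time and then evaluated exactly at any $x$ in $\Ot(WN^{1-\gamma_0})$ time.
\end{lemma}
\begin{proof}
First suppose that the entries have $O(\log N)$ bits. Then $|Z(x)|\le2^{O(\log^2N)}$. By Chebyshev's estimates, the product of the primes satisfying~\eqref{eq:P} is $2^{\Omega(\log^{5/2}N)}$, which exceeds $2|Z(x)|$ for large $N$. There are $\Ot(1)$ such primes. We apply Lemma~\ref{l:modp} to each of them and recover $Z(x)$ from its residues.

In general $|Z(x)|\le N2^{nW}$. So $Z(x)$ is determined by its residues modulo the first $nW+\lceil\log N\rceil+2$ primes. There are $\Ot(W)$ of these primes, and each has $O(\log N)$ bits. For each such prime $p$, replace the entries by their residues in $\{0,\ldots,p-1\}$, regarded as integers. The first case evaluates the resulting product sum exactly, and its value is congruent to $Z(x)$ modulo $p$. A second Chinese remaindering gives $Z(x)$. The conversions cost $\Ot(W)$ per entry during preprocessing and $\Ot(W)$ per query.
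\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $B'=B+\lceil\log(L(nD+1))\rceil$. Truncate each leaf value $f(l)$ towards zero to a multiple $\tilde f(l)$ of $2^{-B'}$. Compute the numbers $c_v(j)$ from the roots downwards, rounding down to a multiple of $2^{-B'}$ after each multiplication. All coverage ratios are at most $1$, so the results $\tilde c_l(j)\in[0,1]$ have error at most $D2^{-B'}$. This takes $\Ot(BN)$ time.

Define $\tilde G_i$ as in~\eqref{eq:G}, using the rounded numbers. Let $\tau\in[0,1]$. Each of the $n+1$ factors of $T\cdot G_{l,i}(s,\tau)$ lies in $[-1,1]$ before and after rounding. So their product changes by at most $(nD+1)2^{-B'}$. Summing over at most $TL$ leaves gives
\begin{equation}\label{eq:error}
|\tilde G_i(x,\tau)-G_i(x,\tau)|\le L(nD+1)2^{-B'}\le2^{-B}.
\end{equation}

For each $i\in U$ and each integer $\tau\in\{0,\ldots,n-1\}$, the function $x\mapsto T2^{(n+1)B'}\tilde G_i(x,\tau)$ is a product sum over $\ZZ$. Its entries, for $b\in\{0,1\}$, are
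\[
u_{l,i}(b)=2^{2B'}\tilde f(l)\bigl(b-\tilde c_l(i)\bigr),\qquad
u_{l,j}(b)=2^{B'}\bigl(\tau b+(1-\tau)\tilde c_l(j)\bigr)\quad(j\ne i),
\]
and they have $O(B')$ bits. We preprocess these $n^2$ product sums by Lemma~\ref{l:int}.

A query evaluates all of them. For each $i$, this gives $n$ exact values of the polynomial $\tilde G_i(x,\cdot)$, whose degree is less than $n$. We interpolate it in exact rational arithmetic in $\Ot(B)$ time, and return its integral over $[0,1]$ and its value at $\frac12$. By Lemma~\ref{l:leaf} and~\eqref{eq:error}, these are within $2^{-B}$ of $\phi_i$ and $\beta_i$.

The preprocessing takes $\Ot(BN^{1+\delta/2})=O(BN^{1+\delta})$ time. A query takes $\Ot(BN^{1-\gamma_0})=O(BN^{1-\gamma})$ time for $\gamma=\gamma_0/2$. The bound on $M$ gives $\gamma=\Omega\bigl(\delta^3/(c^2\log^3(c/\delta))\bigr)$.
\end{proof}

If all $f(l)$ and $c_v(j)$ are already multiples of $2^{-B}$, nothing is rounded and the answers are exact.

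\section{Other Related Methods}
\paragraph{Explanation methods for trees.}
TreeSHAP-IQ~\cite{IQ} and Quadrature-TreeSHAP~\cite{QTS} extend the path-dependent algorithms to interactions between features. They too traverse the ensemble for each prediction. Filom et al.~\cite{Filom} give explicit formulas for ensembles of symmetric trees under the marginal set function, which differs from~\eqref{eq:g}.

\paragraph{Range searching.}
Computing $f(x)$ means summing the weights of the boxes that contain $x$. Chan~\cite{Chan} gave data structures with sublinear query time for orthogonal range searching in dimension $c\log N$. In that problem, an item can be discarded as soon as it fails one comparison. In~\eqref{eq:G}, a leaf that fails a comparison still contributes, with a factor that depends on both the leaf and the feature. This is why Theorem~\ref{t:main} needs an algebraic step.

\section{Conclusions}
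Once the model has been preprocessed, the cost of a Shapley or Banzhaf explanation can be polynomially smaller than the model size. Under Hypothesis~\ref{h:ov}, a logarithmic number of features is the threshold for this in the worst case. Beyond the threshold, ensembles of logarithmic depth still admit exact Shapley values at the linear cost of Banzhaf values.

These gains concern repeated explanations of one model, and they do not speed up a single explanation computed from scratch. The exponent $\gamma$ in Theorem~\ref{t:main} is very small, and we have not run experiments. It remains open how $\gamma$ should depend on $c$, and whether Theorem~\ref{t:main} has an exact counterpart for arbitrary real coverages in the unit-cost arithmetic model.

\end{document}
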